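# Unimodality forces concavity in likelihood-based regression with finite-support response variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Binary, ordinal, and interval-censored regressions have concave log-likelihoods when they combine linear predictors with a log-concave latent density. We prove a converse that assumes neither ingredient. Consider any smooth parametric model whose probabilities depend non-degenerately on two continuous variables, which may be predictors or cut points. If no data set produces a non-global local maximum, then there is a parameterization in which every log-likelihood is concave and every cumulative probability is a function of one linear predictor. This parameterization is unique up to affine maps. It exists locally, and it exists globally as soon as one log-likelihood has compact upper level sets. One continuous variable is not enough. Among interval-censored latent linear models with arbitrary shape, scale, and transformation parameters, the result singles out exactly the class of Ekvall and Bottai. We also give a version for unordered responses.

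## 1 Introduction

Maximum likelihood is easiest to trust when an algorithm cannot stop at the wrong point. For finite-support responses, Ekvall and Bottai (2023) secure this by working with mass functions

$$R\{b(y,x,\theta)\}-R\{a(y,x,\theta)\},\tag{1}$$

where the distribution function $R$ has a log-concave density and $a$ and $b$ are affine in $\theta$. Concavity of the log-likelihood then drives both their asymptotic theory and their algorithm. Applications often call for more: a scale that depends on predictors, a link with a shape parameter, or a nonlinear predictor. We ask how far the class can be enlarged before the likelihood acquires spurious maxima, meaning local maxima that are not global.

One might expect considerable room. Concavity depends on the parameterization, while the absence of spurious maxima does not. Censored regression with unknown scale, for example, becomes concave only after a change of parameters (Olsen, 1978; Burridge, 1981). Other problems are well behaved for reasons different from concavity, including Cauchy location-scale estimation (Copas, 1975) and many low-rank problems (Ge et al., 2017).

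We show that, with two continuous variables, hidden concavity is the only possible reason for a binary, ordinal, or interval-censored likelihood to be always free of spurious maxima. The model may depend on any number of parameters in any smooth way. Linear predictors are a conclusion of the theorem.

Sufficient conditions for concavity and uniqueness go back to Wedderburn (1976), Pratt (1981), and Burridge (1981); see Sablica et al. (2026a) for a recent general treatment. The converses we know of take linear predictors as given and ask about the link. Pratt (1981) gave such converses for ordinal regression, and Sablica et al. (2026b) characterized concavity within reference-ratio categorical models. Auer et al. (1996) constructed many local minima for a single neuron whose loss and link are mismatched. In nonlinear least squares, curvature of the model produces multiple minima (Demidenko, 2000), but residuals can there be made arbitrarily large. That is impossible with finite support, and Web Appendix A.2 gives a model with no spurious maxima and no concave parameterization.

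Our proofs borrow several ideas. Lemma B.4 is a second-order analogue of a separation argument from the theory of invex functions (Hanson, 1981; Martínez-Legaz, 2009). Lemma B.2 uses the parameterization that removes the cubic term of a binomial log-likelihood (Anscombe, 1964). Lemma B.3 is in the spirit of Terracini's lemma on secant varieties. Lemma B.8 combines the reasoning of Mäkeläinen et al. (1981) with a Tietze–Nakajima argument. Affine connections are familiar from information geometry (Amari, 1985). The new step is to show that the absence of spurious maxima produces a connection, and that this connection is flat.

## 2 Model

Let $\Theta\subseteq\mathbb R^d$ be open and connected, $\mathcal X$ a set of predictor values, and $\mathcal T\subseteq\mathbb R$ a set of cut points. A model specifies cumulative probabilities $F_\theta(t\mid x)\in(0,1)$ that are strictly increasing in $t\in\mathcal T$ and smooth, meaning infinitely differentiable, in $\theta$. Put $F_\theta(-\infty\mid x)=0$ and $F_\theta(\infty\mid x)=1$.

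A *data set* is a finite list of observations $(x_i,t_i,t_i')$, repetitions allowed, with $t_i<t_i'$ in $\mathcal T\cup\{\pm\infty\}$. Its log-likelihood is

$$\ell_n(\theta)=\sum_{i=1}^n\log\{F_\theta(t_i'\mid x_i)-F_\theta(t_i\mid x_i)\}.$$

**Example 1** (Binary regression). If $\mathcal T$ is a single point, this is an arbitrary smooth model for a binary response.

**Example 2** (Ordinal regression). If $\mathcal T$ is finite, the response is ordinal. An observation reports either one category or a run of adjacent categories.

**Example 3** (Interval-censored regression). If $\mathcal T$ is an interval, a continuous response is recorded on a finite grid that may vary between observations.

Write $\omega=(x,t)$ and $g_\omega=\nabla F_\theta(t\mid x)$, where $\nabla$ differentiates in $\theta$. A *patch* is a map $u\mapsto\omega(u)$, defined on an open subset of a Euclidean space, along which the model is jointly smooth in $(u,\theta)$. A patch with $u\in\mathbb R^2$ is *non-degenerate* at $\theta$ if

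$$g_{\omega(u)},\qquad \partial g_{\omega(u)}/\partial u_1,\qquad \partial g_{\omega(u)}/\partial u_2$$

are linearly independent for every $u$ in its domain.

**Assumption 1.** At every $\theta\in\Theta$, the gradients $g_\omega$ at points of non-degenerate patches span $\mathbb R^d$.

Spanning says that some design has non-singular Fisher information. Non-degeneracy says that two continuous variables change the direction of the gradient independently. For $R(\alpha_t-x^{\mathsf T}\beta)$, with $R$ having a smooth positive density, the assumption holds if two predictors are continuous and $\mathcal X$ is not contained in an affine hyperplane. For $R\{(t-\alpha-\beta x)/\sigma\}$ with continuous $t$, one continuous predictor suffices. Further predictors may be discrete, and $d$ may be arbitrarily large.

## 3 Characterizations

### 3.1 Ordered responses

A *chart* is a diffeomorphism $\phi$ from an open subset of $\Theta$ onto an open convex subset of $\mathbb R^d$. Consider the following properties.

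**(a)** For every data set, every local maximizer of $\ell_n$ is a global maximizer.

**(b)** For every data set, $\nabla^2\ell_n$ is negative semi-definite at every stationary point.

**(c)** Every point of $\Theta$ lies in a chart in which the log-likelihood of every data set is concave.

**(d)** Property (c) holds and, in each such chart,

$$F_\theta(t\mid x)=R_\omega\{z_\omega^{\mathsf T}\phi(\theta)\},\qquad\omega=(x,t),\tag{2}$$

for vectors $z_\omega\in\mathbb R^d$ and smooth functions $R_\omega$ with positive derivative, none depending on $\theta$.

**Theorem 3.1.** *Under Assumption 1, (a) implies (b), and (b), (c), and (d) are equivalent. Two charts as in (c) differ by an affine map on each connected component of their overlap.*

*If, in addition, the sets $\{\theta\in\Theta:\ell_n(\theta)\ge c\}$, $c\in\mathbb R$, are compact for one data set, then (a)–(d) are all equivalent, and when they hold a single chart covers $\Theta$.*

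Proofs are in Web Appendix B. The compactness condition excludes artificially truncated parameter sets. It holds, for instance, for $R(\alpha_t-x^{\mathsf T}\beta)$ with finite $\mathcal T$ on its full parameter set: observe every category at each point of an affine basis in $\mathcal X$.

The proof uses (a) only for maximizers with negative definite Hessian, and the theorem applies to any connected open subset of $\Theta$. Thus, in any such subset where (d) fails, some data set has a spurious maximum with negative definite Hessian. Newton's method converges to that point when started nearby.

Equation (2) gives a quick test: the rank of any finite family of gradients $g_\omega$ must be constant in $\theta$. Web Appendix A.1 applies this to a scale that depends on predictors. The uniqueness statement shows that the parameterization $(1/\sigma,\beta/\sigma)$ of interval-censored regression is, up to affine maps, the only concave one. Web Appendix A.2 shows that the theorem fails with one continuous variable.

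### 3.2 Latent linear models

The link in (2) may vary with $\omega$. A latent linear structure removes this freedom. Let $\mathcal X=\mathbb R^p$ with $p\ge3$, and suppose

$$F_\theta(t\mid x)=R\{h(t,\alpha)-x^{\mathsf T}\beta;\ \alpha\},\qquad \theta=(\alpha,\beta)\in\mathcal A\times(\mathbb R^p\setminus\{0\}).\tag{3}$$

Here $\mathcal A$ is open and connected, $R$ is jointly smooth, and each $R(\cdot\,;\alpha)$ is a distribution function with positive density. The function $h$ is smooth in $\alpha$, and continuous and strictly increasing in $t$. We exclude $\beta=0$ because shape parameters are often unidentifiable there.

**Corollary 3.2.** *Suppose the gradients in model (3) span $\mathbb R^d$ at every $\theta$. If (a) holds, then the distributions $R(\cdot\,;\alpha)$ differ only in location and scale, and*

$$F_\theta(t\mid x)=R_0\{z_\omega^{\mathsf T}\phi(\theta)+m_\omega\}\tag{4}$$

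*for one of these distributions $R_0$, a local diffeomorphism $\phi:\Theta\to\mathbb R^d$, vectors $z_\omega$, and scalars $m_\omega$. If $\mathcal T$ is an open interval, then (a) holds if and only if there is a representation (4) in which $R_0$ has a log-concave density.*

Within the interval-censored models (3), therefore, those without spurious maxima are precisely the reparameterizations of (1). Estimating a link shape parameter, as proposed by Prentice (1976) and Aranda-Ordaz (1981), creates spurious maxima whenever the gradients span. So does estimating a Box–Cox exponent $\lambda$: the functions $t\mapsto t^\lambda$ span an infinite-dimensional space, which (4) does not allow.

### 3.3 Unordered responses

Now let the response take values in any finite set, with no merging of categories, and let its mass function be $\pi_y\{\mu_x(\theta)\}$. Here $\mu_x:\Theta\to\mathbb R^k$ is smooth, and $\pi_y(\mu)$ is a smooth, positive mass function with non-singular Fisher information for $\mu$. A data set is a finite list of pairs $(x_i,y_i)$. Let $D_x\in\mathbb R^{k\times d}$ be the Jacobian of $\mu_x$.

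**Assumption 2.** At every $\theta$ there are a subspace $\Pi\subseteq\mathbb R^d$ of dimension $k+1$ and finitely many patches $x_j(u)$ through $u=0$ such that, with $D_j(u)=D_{x_j(u)}$:

1. each $D_j(0)$ has rank $k$ and vanishes on $\Pi$;
2. each map $u\mapsto D_j(u)|_\Pi$ has surjective derivative at $0$;
3. if $D_j(u)\gamma$ and its derivative in $u$ vanish at $0$ for every $j$, then $\gamma=0$.

For $k=1$ this follows from Assumption 1 applied to $\mu_x$ (Lemma B.3). For larger $k$ it asks for more continuous predictors. For example, it holds for $\mu_x=\alpha+M^{\mathsf T}x$ with $x\in\mathbb R^p$ and $p\ge k(k+1)$. Use the patch $x(u)=u$, and span $\Pi$ by $k+1$ directions $(0,M_i)$ whose columns are jointly linearly independent.

**Theorem 3.3.** *Under Assumption 2, (b) and (c) are equivalent. The charts in (c) are unique in the sense of Theorem 3.1, and in each of them $\mu_x$ is a function of $Z_x\phi$ for some $Z_x\in\mathbb R^{k\times d}$. If (b) and the compactness condition of Theorem 3.1 hold, then a single chart covers $\Theta$ and (a) holds.*

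## 4 Conclusion

For ordered responses and two continuous variables, a guarantee against spurious maxima forces concavity and linear predictors. The results concern guarantees over all data sets, and do not say how often spurious maxima occur under a correctly specified model. They also assume smoothness. For unordered responses we start from (b), and we have not shown that (a) implies (b) in that setting.

## Web Appendix A

### A.1 Predictor-dependent scale example

Let $x=(1,x_1)^{\mathsf T}$ with $x_1,t\in\mathbb R$, and let

$$F_\theta(t\mid x)=R\{(t-x^{\mathsf T}\beta)\exp(-x^{\mathsf T}\alpha)\},$$

where $R$ has any smooth positive density. The gradient in $(\beta,\alpha)$ is proportional to $(x,(t-x^{\mathsf T}\beta)x)$, so Assumption 1 holds with $u=(x_1,t)$.

Take three points on the line $t=x^{\mathsf T}\beta_0$. At $\beta=\beta_0+(0,\epsilon)^{\mathsf T}$, their gradients are proportional to $(1,x_1,-\epsilon x_1,-\epsilon x_1^2)$. The rank is two for $\epsilon=0$ and three otherwise. By Theorem 3.1, every open set of parameters contains a spurious maximum for some data set.

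### A.2 One continuous predictor example

Consider the binary model

$$F_\theta(x)=\tfrac12+\theta_1+\theta_2x+\theta_2^2x^2/10,\qquad |x|\le1,\quad\theta\in(-0.1,0.1)^2.$$

We show that (a) and (b) hold but (c) does not.

Fix $\theta$. The gradient is $g=(1,\xi)^{\mathsf T}$, where $\xi=x+\theta_2x^2/5$ is increasing in $x$. Write $x^2=\psi(\xi)$. Then $\psi'=2x/(1+2\theta_2x/5)$ and $\psi''=2/(1+2\theta_2x/5)^3$, and both are at most $3$ in absolute value. For $\theta+\Delta\in\Theta$,

$$\delta(\xi):=F_{\theta+\Delta}-F_\theta=\Delta_1+\Delta_2\xi+\Delta_2^2\psi(\xi)/10,$$

so $|\delta'|\ge0.9|\Delta_2|$. If $\xi_0$ minimizes $|\delta|$, then $|\delta(\xi)|\ge0.9|\Delta_2||\xi-\xi_0|$. The tangent line to $\delta$ at $\xi_0$ has the form $g^{\mathsf T}v$ for a fixed $v$, and

$$|\delta-g^{\mathsf T}v|\le0.15\,\Delta_2^2(\xi-\xi_0)^2\le\delta^2/2.$$

For $q,q+\delta\in(0,1)$ we have $q\log(1+\delta/q)\le\delta-\delta^2/2$. Applying this to both outcomes gives $\ell_n(\theta+\Delta)\le\ell_n(\theta)+\nabla\ell_n(\theta)^{\mathsf T}v$. Hence every stationary point is a global maximizer.

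Suppose $\log F$ and $\log(1-F)$ were concave in some chart. The Hessian of $F$ in that chart would then be bounded above and below by multiples of the outer product of its gradient, and so be such a multiple. By the chain rule, every entry of $\nabla^2F-\kappa gg^{\mathsf T}$ would be affine in $\xi$, for some scalar $\kappa=\kappa(\xi)$. The $(1,1)$ and $(1,2)$ entries force $\kappa$ to be constant. The $(2,2)$ entry then forces $\psi''$ to be constant, which is false whenever $\theta_2\ne0$.

## Web Appendix B

We treat both settings together. In Section 3.3, a *site* $\omega$ is a predictor value. In Section 2, it is a pair $(x,t)$, and we put $k=1$, $\mu_\omega=F_\theta(t\mid x)$, $\pi_0(\mu)=\mu$, and $\pi_1(\mu)=1-\mu$. Denote the first and second derivatives of $\mu_\omega$ in $\theta$ by $D_\omega$ and $B_\omega(\cdot,\cdot)$. Either assumption implies that, at each $\theta$, finitely many sites satisfy $\bigcap\ker D_\omega=\{0\}$.

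A *term* is the log-likelihood of one observation. In particular, each $\log\pi_y(\mu_\omega)$ is a term. A *weighted log-likelihood* is a finite combination of terms with non-negative real coefficients. The constant $c$ may change between appearances.

### B.1 From local maxima to stationary points

Given $\theta_0$, define

$$P_\omega(\theta)=\sum_y\pi_y\{\mu_\omega(\theta_0)\}\log\pi_y\{\mu_\omega(\theta)\}.$$

This function is stationary at $\theta_0$, where its Hessian is minus the Fisher information of the site.

**Lemma B.1.** *Let the weighted log-likelihood $L$ be stationary at $\theta_0$.*

1. *If (a) holds and $\nabla^2L(\theta_0)\preceq0$, then $\theta_0$ is a global maximizer of $L$.*
2. *If (b) holds, then $\nabla^2L(\theta_0)\preceq0$.*

*Proof.* Let $P$ be a finite sum of functions $P_\omega$ with negative definite Hessian at $\theta_0$. If the first claim fails, then for small $\epsilon>0$ the function $L+\epsilon P$ has negative definite Hessian at $\theta_0$ and a larger value elsewhere. If the second fails, then for small $\epsilon>0$ its Hessian is non-singular with a positive eigenvalue.

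By the implicit function theorem, either situation persists at a nearby stationary point when the weights are replaced by nearby rationals. Clearing denominators gives a data set that violates (a) or (b), respectively. □

**Lemma B.2.** *In the setting of Section 2, if the gradients span $\mathbb R^d$ at every $\theta$, then (a) implies (b).*

*Proof.* Suppose (a) holds, $L$ is stationary at $\theta_0$, and $H=\nabla^2L(\theta_0)$ has a positive eigenvalue. Let $S$ be a finite set of sites whose gradients span and which contains all finite endpoints occurring in $L$.

We may move $\theta_0$ to any nearby point. Indeed, the small gradient there can be cancelled by adding small non-negative multiples of $\log\mu_\omega$ and $\log(1-\mu_\omega)$, $\omega\in S$. Since ranks are lower semi-continuous, we may therefore assume that every subfamily of $(g_\omega)_{\omega\in S}$ has constant rank near $\theta_0$.

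Put $q_\omega=\mu_\omega(\theta_0)$ and multiply $P_\omega$ by $q_\omega(1-q_\omega)$. Let $\chi(q)=\{q(1-q)\}^{2/3}$ and $\kappa_\omega=\chi'(q_\omega)/\chi(q_\omega)$. Direct differentiation at $\theta_0$ gives $\nabla^2P_\omega=-g_\omega g_\omega^{\mathsf T}$ and

$$\nabla^3P_\omega(v,v,v)=-3(g_\omega^{\mathsf T}v)\,e_\omega(v),\qquad e_\omega(v)=B_\omega(v,v)-\kappa_\omega(g_\omega^{\mathsf T}v)^2.\tag{5}$$

For $s\in(0,\infty)^S$, let $L_s=L+\sum s_\omega P_\omega$, with Hessian $H_s=H-\sum s_\omega g_\omega g_\omega^{\mathsf T}$. Call $(s,v)$ *critical* if $H_s\preceq0$ and its kernel is spanned by $v\ne0$.

Critical pairs exist. Take the smallest common value of the $s_\omega$ for which $H_s\preceq0$, and then increase single weights until the kernel is one-dimensional. For any critical pair, Lemma B.1 says that $\theta_0$ maximizes $L_s$. Hence

$$\nabla^3L_s(v,v,v)=0.\tag{6}$$

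Choose a critical pair for which $A=\{\omega\in S:g_\omega^{\mathsf T}v\ne0\}$ has maximal size, and let $E$ be the span of $(g_\omega)_{\omega\in A}$. Whenever $H_sw=\sum_Aa_\omega g_\omega$, define

$$v^\epsilon=v+\epsilon w,\qquad s^\epsilon_\omega=s_\omega+\epsilon a_\omega/(g_\omega^{\mathsf T}v^\epsilon)\quad(\omega\in A),\tag{7}$$

leaving the other weights unchanged. Then $H_{s^\epsilon}v^\epsilon=0$. For small $\epsilon$ the other $d-1$ eigenvalues stay negative, so $(s^\epsilon,v^\epsilon)$ is critical. Maximality gives $g_\omega^{\mathsf T}w=0$ for $\omega\in S\setminus A$.

The space $\{w:H_sw\in E\}$ has dimension at least $\dim E$. Thus the gradients indexed by $S\setminus A$ have rank at most $d-\dim E$, and their span is complementary to $E$. Every linear relation $\sum_Sa_\omega g_\omega=0$ consequently splits into one on $A$ and one on $S\setminus A$.

Both kinds of relation satisfy $\sum a_\omega e_\omega(v)=0$. For a relation on $A$, take $w=0$ in (7) and apply (5) and (6). For a relation on $S\setminus A$, the constant rank theorem gives a curve through $\theta_0$ with velocity $v$ along which all $\mu_\omega$, $\omega\in S\setminus A$, are constant. Hence $e_\omega(v)=-g_\omega^{\mathsf T}\ddot\theta(0)$ for those sites.

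It follows that there is a $\gamma$ with $e_\omega(v)=g_\omega^{\mathsf T}\gamma$ for every $\omega\in S$. Along the curve $\theta_0+\tau v-\tau^2\gamma/2$ we then have $\ddot\mu_\omega=\kappa_\omega\dot\mu_\omega^2$ at $\tau=0$.

Consider a term $\ell=\log(\mu_2-\mu_1)$ of $L$, and put $\Delta=q_2-q_1$ and $\rho=\chi(q_2)/\chi(q_1)$. Concavity of $\chi$ gives $1+\Delta\kappa_1\ge\rho$ and $1-\Delta\kappa_2\ge1/\rho$. Therefore

$$-\Delta^2\ddot\ell=(1+\Delta\kappa_1)\dot\mu_1^2-2\dot\mu_1\dot\mu_2+(1-\Delta\kappa_2)\dot\mu_2^2\ge0.$$

Terms with an infinite endpoint also have $\ddot\ell\le0$, because $-1/(1-q_\omega)\le\kappa_\omega\le1/q_\omega$. So $\ddot L\le0$. But stationarity gives $\ddot L=v^{\mathsf T}Hv=\sum s_\omega(g_\omega^{\mathsf T}v)^2>0$, a contradiction. □

### B.2 A common correction to all Hessians

**Lemma B.3.** *When $k=1$, Assumption 1 implies Assumption 2.*

*Proof.* Fix $\theta$. At a point of a non-degenerate patch, let $T$ be the three-dimensional span of $g$, $\partial g/\partial u_1$, and $\partial g/\partial u_2$. Let $J$ be the smallest number of such points for which $T_1+\dots+T_J=\mathbb R^d$, and put $M_j=\sum_{i\ne j}T_i$.

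Spanning is an open condition. Among the spanning configurations of $J$ points, choose one that maximizes $\sum_j\dim(M_j+\mathbb Rg_j)$. By lower semi-continuity, each summand is locally constant there.

We claim that $g_j\notin M_j$. Otherwise, moving only the $j$th point would keep its gradient in $M_j$. Then $T_j\subseteq M_j$, contradicting the minimality of $J$.

If $\sum_ia_ig_i\in T_j$ and $a_i\ne0$ for some $i\neq j$, then $g_i\in M_i$. Hence $T_j\cap\operatorname{span}(g_1,\dots,g_J)=\mathbb Rg_j$. With $W=\{g_1,\dots,g_J\}^\perp$, each determinant

$$\det\big[(\partial g_j/\partial u_a)^{\mathsf T}v_b\big]_{a,b=1,2}$$

is therefore a non-zero polynomial in $(v_1,v_2)\in W^2$. Choose a pair at which none of them vanishes, and let $\Pi$ be its span. This gives conditions 1 and 2. Condition 3 holds because the $T_j$ span. □

**Lemma B.4.** *If (b) holds, then for every $\theta$ and $v$ there is a $\gamma\in\mathbb R^d$ such that*

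$$\nabla^2\ell(v,v)\le\nabla\ell^{\mathsf T}\gamma\quad\text{for every term }\ell.\tag{8}$$

*Any such $\gamma$ satisfies, at every site,*

$$\|B_\omega(v,v)-D_\omega\gamma\|\le c\|D_\omega v\|^2,\tag{9}$$

*where $c$ is a locally bounded function of $\mu_\omega$ alone.*

*Proof.* Write $\lambda_y=\log\pi_y$. The gradients $\lambda_y'$ span $\mathbb R^k$ and satisfy $\sum_y\pi_y\lambda_y'=0$. Thus $\max_y\lambda_y'^{\mathsf T}e\ge\|e\|/c$ for all $e$, locally uniformly in $\mu$.

Consider the convex cone of all pairs $(\nabla L,\nabla^2L(v,v)-a)$, where $L$ is a weighted log-likelihood and $a\ge0$. By Lemma B.1 it does not contain $(0,1)$, so it lies in a closed half-space. Hence there is $(\gamma,\nu)\ne0$ with $\nu\ge0$ and $\nu\nabla^2L(v,v)\le\nabla L^{\mathsf T}\gamma$ for all $L$.

If $\nu=0$, then $\lambda_y'^{\mathsf T}D_\omega\gamma\ge0$ for all $y$ and $\omega$. This forces $D_\omega\gamma=0$ for all $\omega$, and so $\gamma=0$. We may therefore take $\nu=1$, which gives (8).

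For $\ell=\lambda_y(\mu_\omega)$, inequality (8) reads

$$\lambda_y'^{\mathsf T}\{B_\omega(v,v)-D_\omega\gamma\}\le-\lambda_y''(D_\omega v,D_\omega v).$$

Maximizing over $y$ gives (9). □

So far $\gamma$ may depend on $v$ in any way. The next lemma shows that it can be chosen to be quadratic. For a symmetric bilinear map $\Gamma:\mathbb R^d\times\mathbb R^d\to\mathbb R^d$, define

$$H^\Gamma f(v,w)=\nabla^2f(v,w)-\nabla f^{\mathsf T}\Gamma(v,w).$$

**Lemma B.5.** *Under (b) and Assumption 2, at each $\theta$ there is exactly one $\Gamma$ such that $H^\Gamma\ell\preceq0$ for every term. Moreover, at every site,*

$$B_\omega(v,w)=D_\omega\Gamma(v,w)\quad\text{whenever }D_\omega v=0.\tag{10}$$

*Proof.* Restrict the patches to small open balls $N_j$ around $0$. We can arrange that $D_j$ has rank $k$ on the closure of $N_j$, that the constant in (9) is bounded, and that condition 3 holds at every $(u_1,\dots,u_J)\in\prod N_j$. We use two observations.

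**(V)** Suppose $D_j(\cdot)v$ and $D_j(\cdot)w$ have a common zero in each $N_j$, and $\|D_j\gamma\|\le c(\|D_jv\|^2+\|D_jw\|^2)$ on each $N_j$. Then $\gamma=0$. Indeed, $D_j\gamma$ vanishes to second order at those zeros, and condition 3 applies.

**(E)** Suppose a symmetric bilinear map $C$ satisfies $\|C(v,v)\|\le c\|Dv\|^2$ on an open set that meets $\ker D$. Then $C(v,\cdot)=0$ for every $v\in\ker D$. Indeed, $v\mapsto C(v,v)$ has zero derivative on a non-empty, relatively open subset of $\ker D$.

Let $U$ be the interior of the set of $v$ for which $D_j(\cdot)v$ has a zero in every $N_j$. It is invariant under non-zero scaling. By condition 2 and the implicit function theorem, it contains $\Pi\setminus\{0\}$. Fix linearly independent $v_0,w_0\in\Pi$. For the same reason, every pair $(v,w)$ near $(v_0,w_0)$ has a common zero in each $N_j$. These statements remain true, with smaller $U$, if the balls are shrunk.

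Whenever $v$ has a zero in every $N_j$, (9) and (V) show that the vector $\gamma=\gamma(v)$ in (8) is unique. In particular, $\gamma(av)=a^2\gamma(v)$.

Take $(v,w)$ near $(v_0,w_0)$. Every third divided difference of $\tau\mapsto B_\omega(v+\tau w,v+\tau w)$ is zero. By (9), the corresponding divided difference of $\tau\mapsto\gamma(v+\tau w)$ satisfies the bound in (V), so it is also zero. Thus $\gamma(v+\tau w)$ is a polynomial in $\tau$ of degree at most two.

Choose a basis of $\mathbb R^d$ consisting of vectors near $w_0$. On a small box around $v_0$ in this basis, $\gamma$ has degree at most two in each coordinate separately. By Lagrange interpolation it is a polynomial there, and by homogeneity $\gamma(v)=\Gamma(v,v)$ for a symmetric bilinear $\Gamma$.

For $u$ near $0$, $\ker D_j(u)$ meets the box. After shrinking the balls, (9) and (E) therefore give (10) on the patches. Equivalently, on the patches,

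$$B_\omega(v,w)=D_\omega\Gamma(v,w)+Q_\omega(D_\omega v,D_\omega w),\tag{11}$$

where $Q_\omega=(B_\omega-D_\omega\Gamma)(D_\omega^+\cdot,D_\omega^+\cdot)$ is bounded and $D^+=D^{\mathsf T}(DD^{\mathsf T})^{-1}$.

Comparing (9) with (11) and using (V), we obtain $\gamma(v)=\Gamma(v,v)$ on all of $U$. Thus $H^\Gamma\ell(v,v)\le0$ for every term and every $v\in U$. Since $U$ is open and $\gamma$ is unique on it, no other $\Gamma$ has this property.

Now let $\omega$ be any site. Because $\dim\Pi=k+1$, the kernel of $D_\omega$ meets $\Pi\setminus\{0\}\subseteq U$. Hence (9) and (E) give (10) at every site.

Finally, fix a term $\ell$. Let $N$ be the common kernel of the $D_\omega$ for the sites that it involves. There is one such site, or there are two and $k=1$, so $N$ has codimension at most $k+1$. By (10) and the chain rule, $H^\Gamma\ell(v,\cdot)=0$ for $v\in N$. Thus $H^\Gamma\ell(v,v)\le0$ on $(U+N)\cup N$.

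This set is all of $\mathbb R^d$. If $\Pi\cap N=\{0\}$, then $\Pi+N=\mathbb R^d$. Otherwise $U+N$ is open, contains $0$, and is invariant under scaling. □

### B.3 Existence of concave coordinates

**Lemma B.6.** *The map $\theta\mapsto\Gamma$ in Lemma B.5 is smooth. Every point lies in a chart $\phi$ whose components satisfy $H^\Gamma\phi_i=0$.*

*Proof.* Fix $\theta$. On the patches, (10) is the linear system

$$(B_\omega-D_\omega\Gamma)\{(I-D_\omega^+D_\omega)\,\cdot\,,\cdot\}=0$$

for $\Gamma$. A solution $\Delta$ of the homogeneous system satisfies $\|D_\omega\Delta(v,v)\|\le c\|D_\omega v\|^2$. By (V), $\Delta(v,v)=0$ on $U$, so $\Delta=0$. Hence finitely many of the equations have full column rank. Near $\theta$, these equations remain valid by Lemma B.5, retain full rank, and have smooth coefficients. So $\Gamma$ is smooth, and $Q$ in (11) is jointly smooth in $(u,\theta)$.

Define the curvature

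$$\mathcal R(v_1,v_2)v_3=(\partial_{v_1}\Gamma)(v_2,v_3)-(\partial_{v_2}\Gamma)(v_1,v_3)+\Gamma\{v_1,\Gamma(v_2,v_3)\}-\Gamma\{v_2,\Gamma(v_1,v_3)\}.$$

Evaluate (11) at $(v_2,v_3)$, differentiate in the direction $v_1$, and substitute (11) for the second derivatives that appear. Subtract the same identity with $v_1$ and $v_2$ interchanged. Third derivatives of $\mu$ cancel, and with $e_i=Dv_i$ we get

$$D\,\mathcal R(v_1,v_2)v_3=(\partial_{v_2}Q)(e_1,e_3)-(\partial_{v_1}Q)(e_2,e_3)+Q\{e_1,Q(e_2,e_3)\}-Q\{e_2,Q(e_1,e_3)\}.$$

Thus $\|D\,\mathcal R(w,v)v\|\le c(\|Dv\|^2+\|Dw\|^2)$ on small patches. By (V), $\mathcal R(w,v)v=0$ for $(v,w)$ near $(v_0,w_0)$. Being a polynomial, it vanishes identically.

The map $\mathcal R$ is therefore antisymmetric in its last two arguments as well as its first two. Its cyclic sum then equals $3\mathcal R$. That sum is zero because $\Gamma$ is symmetric, so $\mathcal R=0$.

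The identity $\mathcal R=0$ is the compatibility condition for the linear system $\partial_i\xi_j=\sum_l\Gamma^l_{ij}\xi_l$. By the Frobenius theorem, on any simply connected open subset of $\Theta$ this system has a unique solution for each initial value. Symmetry of $\Gamma$ makes every solution a gradient. Taking $d$ independent initial values gives a local diffeomorphism $\phi$ with $H^\Gamma\phi_i=0$, which restricts to a chart. □

**Lemma B.7.** *In any chart in which all terms are concave, $\ker D_\omega$ is constant for each site.*

*Proof.* Compute derivatives in the chart. Then $\gamma=0$ satisfies (8) for all $v$, so $\|B_\omega(v,v)\|\le c\|D_\omega v\|^2$. Polarization gives $\|B_\omega(v,w)\|\le c\|D_\omega v\|\|D_\omega w\|$.

Along any segment in the range of the chart, the derivative of $D_\omega v$ is therefore bounded by $c\|D_\omega v\|$. By Grönwall's inequality, if $D_\omega v$ vanishes at one point, it vanishes everywhere. □

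**Lemma B.8.** *Under (b), Assumption 2, and the compactness condition, there is a chart defined on all of $\Theta$ with $H^\Gamma\phi_i=0$.*

*Proof.* Let $L_0$ be a log-likelihood with compact upper level sets. Choose finitely many sites whose kernels intersect trivially at one point. All terms are concave in the charts of Lemma B.6, so by Lemma B.7 and connectedness these kernels intersect trivially everywhere.

Add all the terms $\log\pi_y(\mu_\omega)$ of these sites to $L_0$, and call the result $L_1$. It also has compact upper level sets. Each $H^\Gamma\log\pi_y(\mu_\omega)$ is negative semi-definite, and their $\pi_y$-weighted sum is minus the Fisher information of the site. Hence $H^\Gamma L_1$ is negative definite everywhere, and every stationary point of $L_1$ is a non-degenerate maximum.

The gradient ascent flow of $L_1$ takes every point to such a maximum. The basins of attraction are open and disjoint, so there is only one. The flow carries any loop into a small ball around this maximum. Thus $\Theta$ is simply connected, and the proof of Lemma B.6 gives a local diffeomorphism $\phi$ on all of $\Theta$.

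Fix $\theta_0$. Let $G$ be the set of endpoints $\theta(1)$ of solutions to

$$\dot\theta=(\partial\phi/\partial\theta)^{-1}v,\qquad\theta(0)=\theta_0,$$

as $v$ ranges over the vectors for which the solution exists on $[0,1]$. Along a solution, $\phi\{\theta(\tau)\}=\phi(\theta_0)+\tau v$. The set of admissible $v$ is open and the endpoint map is a local diffeomorphism, so $G$ is open.

Suppose $\theta_j\in G$ converges to $\theta_\infty\in\Theta$. Then $v_j=\phi(\theta_j)-\phi(\theta_0)$ converges. Because $L_0$ is concave along each solution, all these solutions stay in one compact upper level set. By the Arzelà–Ascoli theorem, a subsequence converges to a solution ending at $\theta_\infty$. Hence $G$ is closed, and $G=\Theta$.

Since $\theta_0$ was arbitrary, $\phi(\Theta)$ is convex. If $\phi(\theta_1)=\phi(\theta_0)$, then $v=0$ and $\theta_1=\theta_0$. So $\phi$ is a chart. □

*Proof of Theorems 3.1 and 3.3.* In the ordered setting, Lemma B.2 shows that (a) implies (b), and Lemma B.3 gives Assumption 2.

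Any chart $\phi$ determines a unique $\Gamma$ with $H^\Gamma\phi_i=0$ for all $i$. By the chain rule, the Hessian of a function $f$ in that chart is congruent to $H^\Gamma f$. Lemmas B.5 and B.6 therefore show that (b) implies (c). Conversely, (c) implies (b), because $H^\Gamma\ell_n=\nabla^2\ell_n$ at stationary points.

Two charts as in (c) determine the same $\Gamma$ by Lemma B.5. The transition between them thus has zero second derivative and is affine on each component of the overlap.

By Lemma B.7 and convexity of the range of the chart, $\mu_\omega$ is a function of $Z_\omega\phi$, where $Z_\omega$ is its Jacobian in the chart at any one point. When $k=1$, either $Z_\omega=0$ or that function has nowhere vanishing derivative. This gives (d), which contains (c) by definition.

Under (b) and the compactness condition, Lemma B.8 provides a global chart. Every log-likelihood is concave in it, so (a) holds. □

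### B.4 Latent linear models

*Proof of Corollary 3.2.* Let $r$ denote the density of $R(\cdot\,;\alpha)$ evaluated at $h(t,\alpha)-x^{\mathsf T}\beta$. The $\beta$-block of $g_\omega$ is $-rx$. Since $p\ge3$, every site with $x\ne0$ lies on a non-degenerate patch, so Assumption 1 holds. Under (a), equation (10) gives scalars $\kappa_\omega$ such that

$$H^\Gamma F_\theta(t\mid x)=\kappa_\omega g_\omega g_\omega^{\mathsf T}.\tag{12}$$

Take $b\in\mathbb R^p$ not parallel to $\beta$, put $\bar b=(0,b)$, and write $\Gamma(\bar b,v)=(\dot\alpha,\dot\beta)$. We have $g_\omega^{\mathsf T}\bar b=-r\,x^{\mathsf T}b$ and $B_\omega(\bar b,v)=-(\partial_vr)\,x^{\mathsf T}b$. For $x\perp b$, (12) therefore gives $g_\omega^{\mathsf T}(\dot\alpha,\dot\beta)=0$.

This says that $x^{\mathsf T}\dot\beta=\psi(t,x^{\mathsf T}\beta)$ on $b^\perp$, where $\psi=g_\omega^{\mathsf T}(\dot\alpha,0)/r$ depends on $x$ only through $x^{\mathsf T}\beta$. Consequently, $\dot\beta=\lambda b+\nu\beta$ for some scalars $\lambda,\nu$, and $\psi(t,\eta)=\nu\eta$ for all $t$ and all real $\eta$. The vector $(\dot\alpha,\nu\beta)$ is then orthogonal to every gradient, so it is zero.

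Thus $\Gamma(\bar b,v)=\lambda\bar b$. By linearity in $b$, the scalar $\lambda=\lambda(v)$ does not depend on $b$, and the identity holds for all $b$. Symmetry of $\Gamma$ gives $\lambda(\bar b)=0$. Evaluating (12) at $(\bar b,v)$ with $x^{\mathsf T}b\ne0$ now yields

$$\partial_v\log r-\lambda(v)=\kappa_\omega\,\partial_vF.\tag{13}$$

Let $\Lambda(q,\alpha)$ be the log-density of $R(\cdot\,;\alpha)$ at its $q$th quantile, so that $\log r=\Lambda(F,\alpha)$. Taking $v=\bar b$ in (13) gives $\kappa_\omega=\partial_q\Lambda(F,\alpha)$. For general $v=(v_\alpha,v_\beta)$, it then gives $\nabla_\alpha\Lambda(F,\alpha)^{\mathsf T}v_\alpha=\lambda(v)$.

As $x\ne0$ varies, $F$ takes every value in $(0,1)$. Hence $\nabla_\alpha\Lambda$ does not depend on $q$. Since $\mathcal A$ is connected, the derivatives $e^{-\Lambda}$ of the quantile functions are all proportional. The distributions therefore differ only in location and scale.

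Fix $\alpha_0$, let $R_0=R(\cdot\,;\alpha_0)$ have density $r_0$, and put $\eta_\omega=R_0^{-1}(F)$. We have shown that $\kappa_\omega=r_0'(\eta_\omega)/r_0(\eta_\omega)^2$. By the chain rule, (12) becomes $H^\Gamma\eta_\omega=0$, and this extends to $x=0$ by continuity. So each $\eta_\omega$ is affine in every chart of Lemma B.6.

Let $\phi$ consist of $d$ of the $\eta_\omega$ whose gradients are independent at one point. By connectedness, they are independent everywhere, and every other $\eta_\omega$ is a fixed affine function of them. This proves (4).

Now let $\mathcal T$ be an open interval. Since $\Gamma(\bar b,\bar b)=0$, every term has non-positive second derivative in every $\beta$-direction. Taking $\alpha=\alpha_0$ and nearby cut points shows that

$$w\mapsto\log[\{R_0(w+\epsilon)-R_0(w)\}/\epsilon]$$

is concave on $\mathbb R$ for arbitrarily small $\epsilon>0$. Its limit $\log r_0$ is therefore concave.

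Conversely, if $r_0$ is log-concave, then $(a,b)\mapsto R_0(b)-R_0(a)$ is log-concave on $\{a<b\}$ (Pratt, 1981; Ekvall and Bottai, 2023, Lemma B.1). Under (4), each $\ell_n$ is thus a concave function composed with the open map $\phi$, and (a) follows. □
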